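\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\dd}{\mathbf d}
\newcommand{\LG}{\mathcal L(G)}
\newcommand{\Th}{\widetilde\Theta}

\title{Fault Diagnosis and Prognosis in Discrete Event Systems with Multiple Delays: The Complexity of Verification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fault diagnosis and prognosis are studied for finite automata whose observations reach one site, without timestamps, through $m$ first-in-first-out channels, each with its own delay bound. The case $m=1$ is the setting of Wang, Baldi, Yu and Yin. We give a necessary and sufficient test for every $m$ and determine the complexity of verification for each fixed $m$. Both problems are NL-complete for one channel, and PSPACE-complete for two or more channels with delays written in unary. With delays and $K$ written in binary, $K$-step diagnosability is EXPSPACE-complete from two channels on, whereas prognosability is PSPACE-complete for two channels and EXPSPACE-complete from three on. The lower bounds hold for deterministic automata with one event per channel. For $m\ge3$, the largest delay bound at which a channel can still matter is, in the worst case, a tower of $m-2$ exponentials.
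\end{abstract}

\section{INTRODUCTION}

A monitor of a discrete event system should report faults soon after they happen and, if possible, announce them beforehand. The first requirement is formalized by diagnosability \cite{sampath} and its $K$-step version \cite{ct}, the second by prognosability \cite{genc}. If observations arrive at once, these properties can be checked in polynomial time by running two copies of the system side by side \cite{jiang,yoo,genc}.

Wang, Baldi, Yu and Yin \cite{wang} considered observations that arrive in order, at most $\lceil D/T\rceil$ steps late. Their Theorem~1 characterizes the resulting notions, $K^T$-diagnosability and $T$-constrained prognosability, through a delay observer. This is a subset construction with an exponential worst-case size bound. They name multiple delays as a direction for future work. For observations that stay in order, polynomial techniques exist in closely related settings \cite{hou,cg}. With several channels, however, messages can overtake one another. The closest earlier model is that of Nunes et al.\ \cite{nunes}; related ones appear in \cite{qiu,takai,viana,wangdist,su}. The usual method augments the system with the messages in transit, at a cost exponential in the delay bounds. To our knowledge, it was not known whether this cost is necessary. The hardness results we know of rely on other features, such as an unbounded number of agents \cite{cassez} or unbounded delays \cite{tripakis}.

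We extend the verification theorem of \cite{wang} to $m$ first-in-first-out (FIFO) channels without timestamps (Theorem~\ref{T1}). Our main result, Theorem~\ref{T2}, gives the exact complexity for every fixed $m$, as listed in Table~\ref{tab}. The first row is the setting of \cite{wang}, where quadratic time suffices. That row and the verifier adapt known techniques; the new content is the classification for $m\ge2$. It shows that bounded delays make verification hard even for one monitor and two observable events. It also separates diagnosis from prognosis, which \cite{wang} treats by a single argument. The lower bounds store data in the \emph{deadlines} of identical messages. The same construction shows that, for $m\ge3$, a channel can remain useful when its delay bound is a tower of $m-2$ exponentials, and we prove that this height is optimal (Theorem~\ref{T3}).

Section~\ref{S2} describes the system and its channels, and Section~\ref{S3} defines the two properties. Section~\ref{S4} gives the verification methods. Section~\ref{S5} proves the lower bounds and the classification. Section~\ref{S6} closes with open questions.

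\begin{table*}[t]
\centering
\caption{Each verification problem is complete for the class shown.}
\label{tab}
\begin{tabular}{c|c|ccc}
\hline
 & Delays in unary & \multicolumn{3}{c}{Delays in binary}\\
Channels & Both properties ($K$ unary or binary) & Prognosability & Diagnosability, $K$ unary & Diagnosability, $K$ binary\\
\hline
$m=1$ & NL & NL & NL & NL\\
$m=2$ & PSPACE & PSPACE & PSPACE & EXPSPACE\\
$m\ge3$ & PSPACE & EXPSPACE & EXPSPACE & EXPSPACE\\
\hline
\end{tabular}
\end{table*}

\section{Preliminaries}\label{S2}

The system is a finite automaton $G=(X,E,\alpha,X_0)$ with states $X$, events $E$, transition function $\alpha:X\times E\to2^X$ and initial states $X_0$. Its size $|G|$ counts states and transitions. We assume that the generated language $\LG$ is \emph{live}, meaning that each of its strings can be extended within it. The set of observable events is $E_o$, the projection $P$ erases all other events, and the fault $f$ is unobservable. We write $\overline L$ for the prefix-closure of $L$ and $|s|_e$ for the number of occurrences of $e$ in $s$.

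The set $E_o$ is partitioned into $E_1,\dots,E_m$. Events of $E_i$ travel through channel $i$, whose delay bound is $d_i\in\mathbb N$. Let $\dd=(d_1,\dots,d_m)$ and $d=\max_i d_i$. An \emph{execution} of a string $s$ starts with empty channels and interleaves the events of $s$, in order, with deliveries. It obeys three rules.
\begin{itemize}
\item When $e\in E_i$ occurs, a message $e$ enters channel $i$. Its \emph{age} is the number of events, observable or not, that have occurred since.
\item A delivery removes the oldest message of some channel and appends it to the \emph{received word}.
\item A message in channel $i$ is \emph{due} when its age is $d_i$. No event may occur while a message is due.
\end{itemize}
An execution is \emph{settled} if no message is due at its end. Let $\Theta(s)$ be the set of received words of the settled executions of $s$, and $\Th(s)$ that of all its executions. Immediate delivery shows that $P(s)\in\Theta(s)\subseteq\Th(s)$. For one channel,
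\begin{equation}\label{one}
\begin{gathered}
\Theta(s)=\{P(s')\mid s'\in\overline{\{s\}},\ |s'|\ge|s|-d\},\\
\Th(s)\subseteq P(\overline{\{s\}}).
\end{gathered}
\end{equation}
The first set is $P_{E_o}(\zeta^d_{E_o}(s))$ in the notation of \cite{wang}.

We use the standard facts that NL is closed under complement, that $\mathrm{NSPACE}(S)\subseteq\mathrm{DSPACE}(S^2)$ for space-constructible $S\ge\log$, and that $\mathrm{PSPACE}\ne\mathrm{EXPSPACE}$ \cite{papa}. Reductions run in polynomial time, and in logarithmic space for NL.

\subsection{Illustrative example}

\begin{example}[Overtaking]\label{E1}
Let $\LG=\overline{aba^*}\cup\overline{fbaa^*}$. If $a$ and $b$ share a channel with delay bound $1$, then the first message reveals whether $f$ has occurred. Now give them separate channels, with bound $0$ for $a$ and $1$ for $b$. Then $\Theta(fba)=\{ab,ba\}$. For every $j$, the strings $fbaa^j$ and $aba^j$ can both be received as $aba^j$, so the fault may stay hidden forever.
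\end{example}

\section{Diagnosability and Prognosability with Multiple Delays}\label{S3}

A monitor must have raised its alarm once all due messages have arrived, so faulty strings are described by $\Theta$. It must avoid false alarms at every moment, including between two deliveries, so healthy strings are described by $\Th$.

\subsection{Diagnosis with Multiple Delays}

For $K\in\mathbb N$, define
\begin{align*}
L^F&=\{s\in\LG\mid\text{at least $K$ events follow an $f$ in $s$}\},\\
L^H&=\{t\in\LG\mid |t|_f=0\}.
\end{align*}

\begin{definition}\label{D1}
$\LG$ is \emph{$(K,\dd)$-diagnosable} if $\Theta(s)\cap\Th(t)=\emptyset$ for all $s\in L^F$ and $t\in L^H$.
\end{definition}

\subsection{Prognosis with Multiple Delays}

For prognosis, let $L^F$ instead consist of the strings of $\LG$ that end with their first $f$. Let $L^H$ consist of the fault-free strings of $\LG$ that have arbitrarily long fault-free continuations in $\LG$.

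\begin{definition}\label{D2}
$\LG$ is \emph{$\dd$-prognosable} if every $s\in L^F$ has a prefix $s'$ such that $\Theta(s')\cap\Th(t)=\emptyset$ for all $t\in L^H$.
\end{definition}

\begin{remark}
In both problems $L^H$ is prefix-closed. For $m=1$, \eqref{one} therefore gives $\Th(L^H)=\Theta(L^H)=P(L^H)$. With $d=\lceil D/T\rceil$, Definitions~\ref{D1} and~\ref{D2} are then exactly $K^T$-diagnosability and $T$-constrained prognosability \cite[Definitions 2 and 5]{wang}.
\end{remark}

Below, ``the property'' means either of the two, with its own languages $L^F$ and $L^H$. A \emph{witness} is a pair $(s,t)\in L^F\times L^H$ with $\Theta(s)\cap\Th(t)\ne\emptyset$.

\begin{lemma}\label{Lwit}
The property holds if and only if there is no witness.
\end{lemma}
\begin{proof}
For diagnosis this is the definition. For prognosis, if there is no witness, take $s'=s$. Conversely, let $(s,t)$ be a witness, fix two executions that show this, and let $s'$ be a proper prefix of $s$. Stop the execution of $s$ just before the event that follows $s'$. The result is a settled execution of $s'$, with some received word $\omega'$. Stop the execution of $t$ once $\omega'$ has been received. The result is an execution of a prefix of $t$, which lies in $L^H$. Hence no prefix of $s$ satisfies Definition~\ref{D2}.
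\end{proof}

\section{Verification of Diagnosability and Prognosability}\label{S4}

The language $L^F$ is accepted by an automaton $\mathcal F$ obtained from $G$ by adding a step counter (diagnosis) or a fault flag (prognosis). The language $L^H$ is accepted by an automaton $\mathcal H$ in which all states accept. To obtain it, delete the $f$-transitions of $G$ and, for prognosis, also the states from which no cycle remains reachable. Both automata have at most
\[
n=\max\{(K+2)|X|,\ |E_o|+1\}
\]
states, where we put $K=0$ for prognosis.

\subsection{Delay Verifier}

We combine the twin construction of \cite{jiang,yoo} with a record of the messages in transit, as in \cite{qiu,nunes}. A \emph{buffer} is a word of length $d+1$ over $E_o\cup\{\bot\}$. Its entry $j\in\{0,\dots,d\}$ is the pending message of age $j$, or $\bot$ if there is none.

The verifier $\mathcal V$ has states $(x,\beta,y,\gamma)$, where $x$ is a state of $\mathcal F$, $y$ is a state of $\mathcal H$, and $\beta,\gamma$ are buffers. Initially $x$ and $y$ are initial states and the buffers are empty. There are three kinds of transitions.
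\begin{enumerate}
\item If $\beta$ has no due message, $x$ takes a transition on an event $e$. The entries of $\beta$ age by one, and entry $0$ becomes $e$ if $e\in E_o$ and $\bot$ otherwise.
\item The same for $y$ and $\gamma$.
\item If the oldest message of some channel is the same event in $\beta$ and in $\gamma$, it is erased from both.
\end{enumerate}
A state is \emph{bad} if $x$ is accepting and $\beta$ has no due message.

\begin{theorem}\label{T1}
For every $m$ and $\dd$, the property holds if and only if no bad state of $\mathcal V$ is reachable. The verifier has at most $n^2(|E_o|+1)^{2d+2}\le n^{2d+4}$ states.
\end{theorem}
\begin{proof}
(\underline{Necessity}): A path to a bad state projects onto a settled execution of some $s\in L^F$ and an execution of some $t\in L^H$. Deliveries are joint, so the received words agree and $(s,t)$ is a witness.

(\underline{Sufficiency}): Given a witness, take two executions with the same received word and cut both at their deliveries. Play corresponding pieces one after the other, and perform each delivery jointly. This is a path to a bad state.

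Lemma~\ref{Lwit} completes the proof of the equivalence. The size bound counts the tuples $(x,\beta,y,\gamma)$.
\end{proof}

\subsection{One Channel}

The next lemma adapts the delay-free arguments of \cite{jiang,yoo,zhang} and the distance argument of \cite{cg}; see also \cite{hou}. In the \emph{twin product} of two automata, an observable event moves both components and an unobservable event moves one.

\begin{lemma}\label{Lone}
Let $m=1$. Both properties can be decided in NL, and also with $O(|G|^2)$ operations, for $K$ and $d$ in binary. If a witness exists, then one exists with $|s|,|t|\le n^2+n$.
\end{lemma}
\begin{proof}
By \eqref{one}, a witness exists if and only if some $s's''\in L^F$ satisfies $|s''|\le d$ and $P(s')\in P(L^H)$. Equivalently, the twin product of $\mathcal F$ and $\mathcal H$ reaches a pair $(x,y)$ in which $x$ is within distance $d$ of an accepting state. Shortest paths give the length bound.

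For prognosis, this condition can be checked by graph search. It is also in NL: guess the two paths, and certify that $y$ is a state of $\mathcal H$ by guessing $|X|$ further fault-free steps.

For diagnosis, put $K_0=\max\{K-d,0\}$. We claim that a witness exists if and only if some $s'\in\LG$ with at least $K_0$ events after an $f$ has $P(s')\in P(L^H)$. Given such an $s'$, liveness provides $d$ further events and hence a witness. Conversely, suppose a witness exists. If $K>d$, the prefix $s'$ above works. If $K\le d$, any string ending with its first $f$ works.

Now form the twin product of $\mathcal H$ with $G$ extended by a fault flag. It has at most $v=2|X|^2$ states. Call a transition \emph{counted} if it moves $G$ when the flag is already set. We need a path to a flagged state with at least $K_0$ counted transitions. A path with $v$ counted transitions has a cycle containing one of them. So $K_0$ may be replaced by $\min\{K_0,v\}$, which gives an NL test. The largest possible count is also computable in time linear in the product, from its strongly connected components and a longest path in their acyclic quotient.
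\end{proof}

\subsection{Slow Channels}

To \emph{remove} channel $i$ means to declare $E_i$ unobservable. Define $S_1=n^2+n$ and $S_{j+1}=n^{2S_j+2}$.

\begin{lemma}\label{Lslow}
(i) A witness remains a witness when a channel is removed.
(ii) If a witness exists for $m$ channels, then one exists with $|s|,|t|\le S_m$, whatever $\dd$ is.
(iii) If $m\ge2$ and $d_i\ge S_{m-1}$, then removing channel $i$ does not change whether the property holds.
\end{lemma}
\begin{proof}
For (i), erase the deliveries of that channel from both executions. There is a partial converse. If $(s,t)$ is a witness without channel $i$ and $|s|,|t|\le d_i$, then it is a witness with channel $i$. Indeed, its messages never become due and need not be delivered.

We prove (ii) and (iii) by induction on $m$. Lemma~\ref{Lone} covers $m=1$. Let $m\ge2$. If some $d_i\ge S_{m-1}$, take a witness, remove channel $i$, choose a witness of length at most $S_{m-1}$, and restore the channel. This proves (iii), and (ii) in this case. Otherwise $d\le S_{m-1}-1$, so $\mathcal V$ has at most $S_m$ states. A shortest path to a bad state then proves (ii).
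\end{proof}

\section{Complexity of Verification}\label{S5}

\subsection{Storing Bits in Deadlines}

A \emph{program} with $k$ \emph{lines} has a finite set of states, with an initial state $q_0$ and a final state $q_F\ne q_0$. For each state other than $q_F$ and each \emph{read} vector $r\in\{0,1\}^k$, it specifies a next state, a \emph{write} vector $w\in\{0,1\}^k$ and a \emph{growth} vector $g\in\{0,1\}^k$. A \emph{run} starts in $q_0$ and is determined by arbitrary reads $r_1,\dots,r_J$. It is \emph{accepting} if it ends in $q_F$.

Fix lengths $N_1,\dots,N_k\ge1$ and put $\lambda^i_j=g^i_1+\dots+g^i_j$, where superscripts index lines. A run is \emph{consistent} if
\begin{equation}\label{cons}
\lambda^i_j=N_i\ \text{ and }\ j+N_i\le J\quad\Longrightarrow\quad r^i_{j+N_i}=w^i_j .
\end{equation}
Thus a fully grown line returns each written bit $N_i$ steps later. The program is \emph{admissible} if $\lambda^i_j\le N_i$ throughout every consistent run.

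We turn a program into a system with $k+1$ channels. Channel $0$ carries the event $a$ and has $d_0=0$. For $1\le i\le k$, channel $i$ carries $b_i$ and has
\[
d_i=10kN_i+4 .
\]
The events $u$ and $f$ are unobservable. Put
\begin{align*}
C_e(0)&=e\,u\,u\,e, & Z_i(0)&=u\,u,\\
C_e(1)&=u\,e\,e\,u, & Z_i(1)&=b_i\,b_i .
\end{align*}
The positions of $e$ in the two codewords are $o(0)=(1,4)$ and $o(1)=(2,3)$. Neither pair is componentwise below the other, which is the principle behind unordered codes \cite{verhoeff}.

A step $(r,w,g)$ is represented by a \emph{frame} of length $10k$. The frame concatenates, for $i=1,\dots,k$, the \emph{blocks}
\[
Z_i(g^i)\,C_{b_i}(w^i)\,C_a(r^i).
\]
Let $\ell=2k(d_1+2)+1$. The language $\LG$ is the prefix-closure of the union of two branches.
\begin{itemize}
\item The \emph{simulation branch} contains the frame sequences of all runs. An accepting run is followed by a \emph{tail} in $a^\ell fa^*$.
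\item The \emph{reference branch} is $(aB_1aB_1\cdots aB_kaB_k)^*$, where $B_i=\{\epsilon,b_i\}$.
\end{itemize}
This language is live, and all reference strings lie in $L^H$ for both properties. Different reads give different frames, and only reference strings begin with $a$. Hence, for fixed $k$, the language is generated by a deterministic automaton of size linear in $\ell$ and the number of program states.

In any string, give the successive $a$'s the \emph{types} $1,1,2,2,\dots,k,k$ cyclically. The \emph{partner} of the $h$-th $b_i$ is the $h$-th $a$ of type $i$. Call $s$ \emph{punctual} if every $b_i$ at a position $p$ with $p+d_i\le|s|$ has a partner at a position at most $p+d_i$.

\begin{lemma}\label{Lpunct}
(i) If $\Theta(s)\cap\Th(t)\ne\emptyset$ for a reference string $t$, then $s$ is punctual.
(ii) If $s$ is punctual and no $b_i$ comes after its partner, then $\Theta(s)$ contains a reference string.
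\end{lemma}
\begin{proof}
(i) In $t$, each $b_i$ comes after its partner, and an $a$ is delivered before any further event occurs. So each $b_i$ comes after its partner in the common received word. In a settled execution of $s$, a $b_i$ at position $p\le|s|-d_i$ is delivered when at most $p+d_i$ events have occurred. Its partner must be among these events.

(ii) Deliver each $a$ at once, followed by the $b_i$ whose partner it is, if there is one. This respects the FIFO order. By punctuality it is a settled execution, and its received word is a reference string.
\end{proof}

\begin{lemma}\label{Lrun}
Let $s$ be the frame sequence of an accepting run of an admissible program, followed by $a^\ell fa^{K'}$ with $K'\ge0$. Then $s$ is punctual if and only if the run is consistent. No $b_i$ in $s$ comes after its partner.
\end{lemma}
\begin{proof}
Group the $b_i$'s into consecutive pairs. In frame $j$, the pair in $C_{b_i}(w^i_j)$ has number $j+\lambda^i_j$. The pair in $Z_i(1)$, if present, has number $j+\lambda^i_j-1$. The partners of pair $h$ are the $a$'s in block $i$ of frame $h$ if $h\le J$; otherwise they can only lie in the tail. Since $h\ge j$, and the $b_i$'s of a block precede its $a$'s, the last assertion follows.

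Consider a pair with number $h\le J$ that lies in frame $j$. If $h<j+N_i$, the distances to its partners are at most $10k(N_i-1)+9<d_i$. If the pair is that of $C_{b_i}(w)$ and $h=j+N_i$, let $C_a(r)$ contain its partners. The two distances are then the components of
\begin{equation}\label{dist}
(d_i,d_i)+o(r)-o(w).
\end{equation}
Both are at most $d_i$ if and only if $r=w$. Both deadlines fall inside frame $h$, hence inside $s$. So punctuality implies \eqref{cons}.

Conversely, let the run be consistent. Admissibility gives $\lambda^i_j\le N_i$, so these two cases cover all pairs with $h\le J$. For the other pairs, imagine further frames, with arbitrary writes, whose reads satisfy \eqref{cons}. The same computation shows that these frames would meet the remaining deadlines. Their $h'$-th $a$ would occur at least $h'+6$ positions after frame $J$. The $h'$-th $a$ of $a^\ell faa\cdots$ occurs at most $h'+1$ positions after it. So this infinite tail meets the deadlines too, and every finite prefix is punctual.
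\end{proof}

\begin{example}[A wrong read is late]
Take $k=N_1=1$, so that $d_1=14$, and let the line be fully grown. Writing $0$ puts $b_1$ at positions $3$ and $6$ of a frame. The deadlines are positions $7$ and $10$ of the next frame. Reading $1$ there puts $a$ at positions $8$ and $9$, and misses the first deadline. Writing $1$ and reading $0$ misses the second one.
\end{example}

The next lemma will exclude witnesses that lie entirely in the simulation branch.

\begin{lemma}\label{Lsep}
Suppose that a settled execution of $s$ and an execution of a simulation string $t$ have the same received word. Suppose that channel $1$ never holds more than $\mu$ messages in either execution, and that $s$ has an $h$-th $a$ with no $b_1$ after it. Then $|t|_a\ge|s|_a$, and fewer than $2k(\mu+1)$ of the $a$'s after the $h$-th $a$ of $t$ belong to frames.
\end{lemma}
\begin{proof}
All $a$'s of $s$ are delivered, so $|t|_a\ge|s|_a$. By the execution of $s$, at most $\mu$ letters $b_1$ follow the $h$-th $a$ in the received word. In the execution of $t$, each $b_1$ that occurs after the $h$-th $a$ is either one of these letters or still pending at the end. So there are at most $2\mu$ such occurrences. Within frames, however, at least two $b_1$'s lie between the $a$'s numbered $h'$ and $h'+2k$. Hence $2k(\mu+1)$ further $a$'s in frames would give at least $2\mu+2$ such occurrences.
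\end{proof}

\begin{proposition}\label{Pmain}
Let the program be admissible and, for diagnosis, let $K\ge\ell$. Either property fails if and only if the program has a consistent accepting run. In every witness $(s,t)$, the string $t$ is a reference string and $s$ begins with the frames of such a run.
\end{proposition}
\begin{proof}
Given a consistent accepting run, append $a^\ell fa^{K}$ to its frames for diagnosis, or $a^\ell f$ for prognosis. The result $s$ is in $L^F$. By Lemmas~\ref{Lrun} and~\ref{Lpunct}(ii), $\Theta(s)$ contains a reference string $t$. Since $t=P(t)\in\Th(t)$, the pair $(s,t)$ is a witness.

Conversely, let $(s,t)$ be a witness. Then $s$ has a tail $a^\ell fa^{K'}$, with $K'\ge K$ for diagnosis and $K'=0$ for prognosis. Suppose that $t$ is a simulation string. Apply Lemma~\ref{Lsep} with $\mu=d_1+1$, taking the first $a$ of the tail of $s$ as the $h$-th $a$. Then $t$ has at least $\ell-1+K'$ letters $a$ after its $h$-th one.

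For prognosis, none of them is in a tail, since entering the tail makes the fault inevitable. For diagnosis, at most $\ell$ of them are, and $K'\ge\ell$. In both cases at least $\ell-1=2k(\mu+1)$ belong to frames, contradicting Lemma~\ref{Lsep}. So $t$ is a reference string, and Lemmas~\ref{Lpunct}(i) and~\ref{Lrun} show that the run of $s$ is consistent.
\end{proof}

\subsection{From Lines to Memory}\label{Smem}

A \emph{shift machine} $\mathcal M$ is a finite deterministic control with a register of $N$ bits, initially zero. In each step it removes the first bit $r$, changes state according to $r$, and appends a bit $w$. Thus $r_j=0$ for $j\le N$, and $r_{j+N}=w_j$. It accepts when it reaches a final state, distinct from its initial state. The next lemma is the classical simulation of a tape by a queue; compare \cite{brand}.

\begin{lemma}\label{Lshift}
Given $\mathcal M$ and $N$, acceptance is PSPACE-hard for $N$ in unary. It is EXPSPACE-hard for $N=2^\nu$ with $\nu\ge2$ in unary.
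\end{lemma}
\begin{proof}
Fix a deterministic one-tape Turing machine that uses at most $S\ge|z|$ cells on a nonempty input $z$. Encode a cell, together with the machine state if the head is on it, by $\kappa$ bits. Here $\kappa$ is a power of two and $0^\kappa$ is the blank. Let $N/\kappa$ be a power of two between $S+2$ and $2(S+2)$.

The control holds a window of three consecutive cells, initially blank. With the register they form a circular tape longer than $S$. In each round, if the head is on the middle cell, the control applies one transition of the Turing machine to the window, and accepts if that machine does. It then appends the oldest cell to the register while reading the next cell, which takes $\kappa$ steps. In the first $|z|$ rounds it replaces the blanks it reads by the initial configuration.

The head reaches the middle of the window in every revolution, so the simulation is faithful. The control has size polynomial in $|z|$. Polynomial and exponential $S$ give the two claims.
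\end{proof}

Suppose that line $i$ has grown exactly $N_i$ times, never grows again, and then writes $0$ for at least $N_i$ steps. By \eqref{cons}, it afterwards behaves in every consistent run as a register of length $N_i$ that is initially zero. We then call it \emph{ready}. Unless stated otherwise, growth and write bits below are $0$. Two routines make lines ready.

\emph{First line.} Line $1$ is made ready by $N_1$ growth steps followed by $N_1$ waiting steps. This uses $2N_1$ states.

\emph{Next line.} Let line $i$ be ready and $N_i$ even. View the line as $N_i/2$ cells, each consisting of a mark bit and a digit. The control writes $1$ as the first mark and copies all marks afterwards. It therefore reads a mark $1$ once every $N_i$ steps, which ends one \emph{pass} and starts the next. In each pass it adds one to the binary number formed by the digits, keeping the carry in its state. A pass ends with a carry, an \emph{overflow}, exactly when its number is a multiple of $2^{N_i/2}$. This counter needs only a constant number of states.

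Now let
\begin{equation}\label{tower}
N_{i+1}=2^{N_i/2}.
\end{equation}
Grow line $i+1$ at the end of each pass, up to and including the first overflow. Then wait for the second overflow, which takes at least $N_{i+1}$ steps. Line $i+1$ is now ready.

These routines use reads from ready lines only, and so does a shift machine run on the last line afterwards. By induction on the steps, all consistent runs of such a program follow the described behavior, so the program is admissible. Moreover, a consistent run that has not accepted can always be continued, since \eqref{cons} constrains each read at most once.

\subsection{Diagnosis with Two Channels}

The routine above uses one line to measure the length of another, and so needs three channels. In diagnosis, the bound $K$ can do the measuring instead.

\begin{proposition}\label{Ptwo}
For $m=2$, with $K$ and $\dd$ in binary, $(K,\dd)$-diagnosability is EXPSPACE-hard.
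\end{proposition}
\begin{proof}
Take $\mathcal M$ and $N=2^\nu\ge4$ from Lemma~\ref{Lshift}. Regard the control of $\mathcal M$ as a program with one line and no growth. Write $b=b_1$, and set
\[
d_0=0,\qquad d_1=10N+4,\qquad K=7N+3 .
\]
We modify the two branches. The reference branch is now $(ab)^*$. The simulation branch starts with any number $N'\ge0$ of \emph{idle blocks} $uu\,C_b(0)\,uuuu$. It continues with the frames of a run and, if the run accepts, with a tail in $fa^*$. The automaton is deterministic, live, and of size linear in that of $\mathcal M$. Lemmas~\ref{Lpunct}(i) and~\ref{Lsep} hold with the same proofs. The partners of the $b$'s in any block lie $N'$ blocks later, or in the tail. We show that a witness exists if and only if $\mathcal M$ accepts.

(\underline{Necessity}): Let $(s,t)$ be a witness with received word $\omega$. Say that $s$ has $N'$ idle blocks, $J$ frames and a tail $fa^{K'}$, where $K'\ge K$.

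Suppose first that $t$ is a simulation string. Pending messages belong to the last $d_1+1$ events, which meet at most $N+2$ blocks. So Lemma~\ref{Lsep} applies with $\mu=2N+4$ and the first $a$ after $f$. As $t$ is fault-free, all its $a$'s belong to frames. The lemma gives $K-1<2(\mu+1)$, that is, $7N+2<4N+10$, which is false.

Hence $t$ is a prefix of a string in $(ab)^*$, and $s$ is punctual. If $N'>N$, the first $b$ of $s$ would have its deadline at position $10N+7$, before any $a$. Therefore $N'\le N$.

Put $A=|\omega|_a=2J+K'$ and $B=|\omega|_b\le2J+2N'$. Then
\[
A-B\ge K-2N'\ge5N+3 .
\]
Since $|t|\ge2A-1$, the $(B+1)$-th $b$ of $t$ has occurred, at position $2B+2$, and is still pending. Its age is at most $d_1$, so $2(A-B)-3\le10N+4$. Thus $A-B\le5N+3$, which forces $N'=N$.

By \eqref{dist}, the reads of $s$ now satisfy $r_j=0$ for $j\le N$, and $r_{j+N}=w_j$, within its $J$ frames. So these frames describe the actual computation of $\mathcal M$, and it accepts.

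(\underline{Sufficiency}): Suppose that $\mathcal M$ accepts after $J$ steps. Let $s$ consist of $N$ idle blocks, the frames of this computation, and $fa^K$. By \eqref{dist} and the tail argument of Lemma~\ref{Lrun}, $s$ is punctual. Deliver each $a$ at once and each $b$ right after its partner. This gives
\[
\omega=(ab)^Ba^{A-B}\in\Theta(s),
\]
where $A=2J+K$ and $B=2J+2N$. For $t=(ab)^{A-1}a$, deliver all $a$'s and the first $B$ letters $b$ at once, and nothing else. The oldest pending message ends with age $2(A-B)-3=10N+3<d_1$. Hence $\omega\in\Th(t)$, and $(s,t)$ is a witness.
\end{proof}

\subsection{Classification}

\begin{theorem}\label{T2}
Fix $m\ge1$. Deciding $(K,\dd)$-diagnosability and deciding $\dd$-prognosability of a live language $\LG$ observed through $m$ channels are complete for the classes in Table~\ref{tab}. The upper bounds hold for nondeterministic $G$. The lower bounds hold for deterministic $G$ with one event per channel and at most three unobservable events.
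\end{theorem}
\begin{proof}
(\underline{Upper bounds}): Lemma~\ref{Lone} covers $m=1$. In general, a state of $\mathcal V$ occupies
\[
O\bigl(\log|X|+\log(K+2)+(d+1)\log(|E_o|+1)\bigr)
\]
bits, and a path to a bad state can be guessed one transition at a time. Theorem~\ref{T1} thus gives PSPACE for unary delays and EXPSPACE for binary delays.

It remains to treat $m=2$ with binary delays, for prognosis or for unary $K$. Here $n$ is polynomial in the input size. If $d<S_1=n^2+n$, the states of $\mathcal V$ have polynomial length. Otherwise, remove the slower channel by Lemma~\ref{Lslow}(iii) and apply Lemma~\ref{Lone}. Both cases are in PSPACE.

(\underline{Lower bounds}): We may add channels whose events never occur, so it suffices to prove each bound for the least $m$ concerned. All three classes are closed under complement.

For NL we use the usual reduction from reachability in directed graphs of out-degree at most two; compare \cite{zhang}. Label the edges deterministically by two unobservable events, and start at the source. Add an observable loop at every vertex and an $f$-loop at the target, and let $K=d=0$. If a string $\pi$ leads to the target, then $(\pi f,\pi)$ is a witness for both properties. Otherwise $L^F$ is empty.

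For PSPACE with $m=2$, take $\mathcal M$ and a unary $N$ from Lemma~\ref{Lshift}. Let $k=1$ and $N_1=N$. The program makes line $1$ ready and then runs $\mathcal M$ on it. By Proposition~\ref{Pmain} with $K=\ell$, either property fails if and only if $\mathcal M$ accepts. The system, the delays and $K$ are all polynomially bounded.

For EXPSPACE with $m=3$, take $\mathcal M$ and $N=2^\nu$. Let $k=2$, $N_1=2\nu$ and $N_2=2^\nu$. The program makes both lines ready and then runs $\mathcal M$ on line $2$. Proposition~\ref{Pmain} applies again. The system has polynomial size, $K=\ell=O(\nu)$, and $d_2=20\cdot2^\nu+4$ has $O(\nu)$ bits.

The remaining entry, diagnosis with $m=2$ and all numbers in binary, is Proposition~\ref{Ptwo}.
\end{proof}

\begin{remark}
Since $\mathrm{PSPACE}\ne\mathrm{EXPSPACE}$, the EXPSPACE entries admit no polynomial-space algorithm, unconditionally. For the same reason, two-channel diagnosability with binary data has no polynomial-time reduction to two-channel prognosability. Also, Proposition~\ref{Pmain} holds for every $K\ge\ell$. Hence diagnosability for \emph{some} $K$ is PSPACE-hard for two channels with unary delays, and EXPSPACE-hard for three channels with binary delays.
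\end{remark}

For a fixed alphabet, Theorem~\ref{T1} gives running time $2^{O(d)}(|G|+K)^{O(1)}$. The linear exponent is optimal under the exponential time hypothesis \cite{ip}, which implies that 3-SAT with $\nu$ variables cannot be solved in time $2^{o(\nu)}$.

\begin{corollary}
Under the exponential time hypothesis, neither property can be decided in time $2^{o(d)}(|G|+K)^{O(1)}$, even for two channels with one event each.
\end{corollary}
\begin{proof}
Given a 3-CNF formula with $\nu$ variables, build a shift machine of polynomial size whose register of length $\nu$ holds an assignment. It evaluates one clause per revolution while copying the bits, and accepts if all clauses hold. Otherwise it increments the assignment in one more revolution and repeats. It accepts if and only if the formula is satisfiable. The PSPACE reduction of Theorem~\ref{T2} gives $d=10\nu+4$ and $K=O(\nu)$.
\end{proof}

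Finally, we determine how slow a useful channel can be. Let $\exp_0(x)=x$ and $\exp_{j+1}(x)=2^{\exp_j(x)}$.

\begin{theorem}\label{T3}
Fix $m\ge3$.

(i) There is a constant $c_m$ such that removing a channel with $d_i\ge\exp_{m-2}(n^{c_m})$ never changes whether the property holds.

(ii) For every $\nu\ge2$ there is a deterministic system with $O(\nu)$ states and $m$ single-event channels with the following features. It is $\dd$-prognosable and $(K,\dd)$-diagnosable, for some $\dd$ and some $K=O(\nu)$. One channel has delay bound at least $\exp_{m-2}(\nu)$, and removing that channel destroys both properties.
\end{theorem}
\begin{proof}
(i) We have $S_1\le n^3$ and $S_{j+1}\le2^{S_j^3}$. Induction gives $S_{m-1}\le\exp_{m-2}(n^{c_m})$ for a suitable $c_m$, and Lemma~\ref{Lslow}(iii) applies.

(ii) Let $k=m-2$ and $N_1=4\nu$, and define $N_2,\dots,N_{k+1}$ by \eqref{tower}. Since $2^{2x}\ge4\cdot2^x$ for $x\ge2$, induction gives $N_i\ge4\exp_{i-1}(\nu)$. The program makes lines $1,\dots,k$ ready, runs the counter of Section~\ref{Smem} on line $k$ until its first overflow, and accepts. It has $O(\nu)$ states. It has a consistent accepting run, and every such run has at least $N_{k+1}$ steps.

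Take the corresponding system with $K=\ell=O(\nu)$. Prefix its simulation branch with a new event $c$, carried by an $m$-th channel with delay bound $N_{k+1}\ge\exp_{m-2}(\nu)$. If that channel is removed, the initial $c$ has no effect on received words, so both properties fail by Proposition~\ref{Pmain}.

Suppose that $(s,t)$ is a witness with the channel present. By Lemma~\ref{Lslow}(i) and Proposition~\ref{Pmain}, $t$ is a reference string and $s$ has at least $N_{k+1}$ frames after $c$. Then every word of $\Theta(s)$ contains $c$, while no word of $\Th(t)$ does. This contradiction shows that both properties hold.
\end{proof}

\section{Conclusion}\label{S6}

The verification theorem of \cite{wang} was extended from one delay bound to any number of FIFO channels, and the complexity of both properties was determined for each fixed number of channels. Verification is easy when observations keep their order. With two channels it is PSPACE-hard, because the deadlines of pending messages can serve as memory. Our lower bounds for $m\ge2$ use messages without timestamps and one channel without delay. We leave open the classification for timestamped messages and for channels that all share the same delay bound.

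\end{document}
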